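# Random Walk Neural Networks Are Universal at Subquadratic Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A random walk neural network (RWNN) predicts a property of a graph from the record of a walk. Kim et al. (2025) proved that RWNNs with isomorphism-invariant walks are universal on $n$-vertex graphs, with failure probability $\delta$, at walk length $O(n^2/\delta)$. We reduce this length to $O(n^{3/2}\sqrt{\log n}\,\log(2/\delta))$ with the same records and readers. Our walk remembers only its previous vertex, and its transition table is invariant and computable in polynomial time. We also prove that $\Theta(n^{3/2}\sqrt{\log n})$ is the optimal worst-case cover time of invariant second-order walks. For records that use anonymization alone, we reduce the length on $m$-edge graphs from $O(mn/\delta)$ to $O((n\sqrt{m\log n}+m\log n)\log(2/\delta))$.

## 1 Introduction

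An RWNN samples a walk, writes down what the walk has seen, and gives this record to a sequence model. Kim et al. (2025, Theorem 3.2) showed that it can approximate every invariant graph function once the walk is longer than $1/\delta$ times its cover time. They use the minimum degree local rule (MDLR), whose vertex cover time is $O(n^2)$ (David & Feige, 2018). Reading the record is the expensive step, so shorter walks are desirable.

First-order walks cannot improve this bound, since all of them need $\Omega(n^2)$ steps to cover a path (Ikeda et al., 2009). The RWNN framework also admits second-order walks, such as non-backtracking and node2vec walks. These often help in experiments, but we know of no subquadratic guarantee for any invariant second-order walk on general graphs.

The difficulty is invariance. A second-order walk can tour a spanning tree in $2n-2$ steps, but choosing the tree and the direction of the tour breaks symmetry. On a cycle with a leaf at every vertex, for example, an invariant walk forgets its direction whenever it visits a leaf.

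**Table 1.** Walk lengths sufficient for universality, up to constant factors.

| Record | Kim et al. (2025) | This paper |
|---|---|---|
| Anonymization + named neighbors | $n^2/\delta$ | $n^{3/2}\sqrt{\log n}\,\log(2/\delta)$ |
| Anonymization | $mn/\delta\le n^3/\delta$ | $(n\sqrt{m\log n}+m\log n)\log(2/\delta)$ |

**Contributions.** We determine the worst-case cost of invariance for second-order walks. We construct an invariant second-order walk with cover time $O(n^{3/2}\sqrt{\log n})$ on every graph (Theorem 3.1). The construction needs neither a canonical labeling nor the automorphism group. It improves both cases of the universality theorem (Theorem 3.3 and Table 1). We then prove a matching lower bound on the cover time, including the logarithmic factor (Theorem 3.4).

## 2 Second-Order Random Walk Neural Networks

We use the model of Kim et al. (2025). Let $\mathbb G_n$ be the connected simple graphs with at most $n$ vertices, where $n\ge2$. An RWNN $X_\theta$ has three components.

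**Random walk algorithm.** A second-order walk starts at a uniform or specified vertex $v_0$, draws $v_1$ from $P_G(\cdot\mid v_0)$, and then draws each $v_{t+1}$ from $P_G(\cdot\mid v_{t-1},v_t)$. Every step follows an edge, and the table $P_G$ depends only on $G$. The walk is *invariant* if, for every isomorphism $\pi:G\to H$,
$$P_G(x\mid u,v)=P_H(\pi x\mid\pi u,\pi v),$$
and likewise for the first step.

**Recording function.** *Anonymization* replaces vertices by their order of discovery. With *named neighbors*, the record also lists the edges from each visited vertex to earlier ones. Either record, applied to an invariant walk, makes $X_\theta$ invariant in probability (Kim et al., 2025, Propositions 2.1 and 2.3, Lemma A.3).

**Reader neural network.** The reader $f_\theta$ maps records to numbers. We call it *sufficiently powerful* if it can approximate any function on a finite set of records.

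## 3 Analysis

The construction is in Appendix A.1 and the proofs are in Appendix A.2.

### 3.1 Cover Times

Write
$$T_V(n)=n^{3/2}\sqrt{\log n},\qquad T_E(n,m)=n\sqrt{m\log n}+m\log n .$$

**Theorem 3.1.** *There are an absolute constant $C$ and two invariant second-order walks, with tables computable in deterministic polynomial time, such that the following holds. On every connected graph with $n$ vertices and $m$ edges, from every starting vertex, and for every $\delta\in(0,1)$:*

- *the first walk visits all vertices within $C\,T_V(n)\log(2/\delta)$ steps with probability greater than $1-\delta$;*
- *the second walk traverses all edges within $C\,T_E(n,m)\log(2/\delta)$ steps with probability greater than $1-\delta$.*

Here is the idea. We choose a smallest Weisfeiler–Leman class $A$ of vertices. Distance from $A$ gives an invariant direction, which a second-order walk can follow for many steps. It remains to move efficiently among the vertices of $A$, which all look alike. If their neighborhoods grow quickly, diffusion suffices. Otherwise they form a long ring. The ring yields a circulation that is canonical up to reversal, and the previous vertex tells the walk which way it is going around.

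### 3.2 Expressive Power

**Definition 3.2.** An RWNN is *$\delta$-universal* on a family of graphs if, for every invariant real function $\phi$ and every $\epsilon>0$, some $\theta$ satisfies $\mathrm{Prob}[|\phi(G)-X_\theta(G)|<\epsilon]>1-\delta$ for all $G$ in the family.

**Theorem 3.3.** *With the walks of Theorem 3.1 and a sufficiently powerful reader, an RWNN of length $l$ is invariant in probability. It is $\delta$-universal:*

- *on $\mathbb G_n$, using anonymization and named neighbors, if $l\ge C\,T_V(n)\log(2/\delta)$;*
- *on the graphs in $\mathbb G_n$ with at most $m$ edges, using anonymization alone, if $l\ge C\,T_E(n,m)\log(2/\delta)$.*

Since the starting vertex is arbitrary, the result also applies to vertex-level functions of a ball $B_r(v)$. One builds the table on that ball and starts at $v$. The length then depends on the size of the ball, with no separate dependence on $r$.

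### 3.3 Optimality

**Theorem 3.4.** *There is an absolute constant $c>0$ such that, for all large $n$, some $G\in\mathbb G_n$ of maximum degree three has the following properties.*

1. *Every invariant second-order walk needs at least $c\,T_V(n)$ steps to visit all vertices with probability $3/4$.*
2. *Suppose the vertices carry binary attributes, which the walk ignores and the record reveals only at visited vertices. Then an RWNN with an invariant second-order walk needs $l\ge c\,T_V(n)$ to be $1/8$-universal.*

By Markov's inequality, the optimal worst-case vertex cover time is therefore $\Theta(n^{3/2}\sqrt{\log n})$. Our edge bound is also optimal for $m=O(n)$.

## 4 Related Work

**Walks and searches for graph learning.** The closest work is Kim et al. (2025), which builds on the anonymous walks of Micali & Zhu (2016). Ito et al. (2025) avoid the quadratic bound by replacing walks with randomized depth-first searches. A search covers the vertices in linear length, but it maintains a visited set and a stack for every sample. Our results concern Markov walks, for which one fixed table serves all samples and the state is a single directed edge.

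**Faster walks.** Local degree rules were developed by Ikeda et al. (2009), Abdullah et al. (2015), and David & Feige (2018). Bukh & Dubroff (2026) and Tung & Ueltzen (2026) obtain almost linear cover times on bounded-degree graphs using a controller that may consult the whole history. Giving a walk momentum along paths is the idea behind lifted Markov chains (Chen et al., 1999; Diaconis et al., 2000). In our setting the lifted states must be the directed edges, and the lift must be invariant.

**Techniques.** Lemma A.3 is a variant of the ring structure theorem of DeVos & Mohar (2011) for vertex-transitive graphs. We borrow their uncrossing method, along with the geodesic counting of Babai & Szegedy (1992). The passage from volume growth to eigenvalues follows Lyons & Oveis Gharan (2018). The passage from Gaussian fields to cover times follows Ding et al. (2012).

## 5 Conclusion

Remembering one previous vertex makes invariant RWNNs universal at length $O(n^{3/2}\sqrt{\log n})$ for fixed confidence. No invariant second-order walk has a smaller order of worst-case cover time.

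## References

- M. A. Abdullah, C. Cooper, M. Draief. Speeding up cover time of sparse graphs using local knowledge. IWOCA, 2015.
- L. Babai, M. Szegedy. Local expansion of symmetrical graphs. *Combin. Probab. Comput.*, 1992.
- B. Bukh, Q. Dubroff. Faster random walks via infrequent steering. arXiv:2605.18712, 2026.
- F. Chen, L. Lovász, I. Pak. Lifting Markov chains to speed up mixing. STOC, 1999.
- R. David, U. Feige. Random walks with the minimum degree local rule have $O(n^2)$ cover time. *SIAM J. Comput.*, 2018.
- M. DeVos, B. Mohar. Small separations in vertex transitive graphs. arXiv:1110.4885, 2011.
- P. Diaconis, S. Holmes, R. Neal. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.*, 2000.
- J. Ding, J. R. Lee, Y. Peres. Cover times, blanket times, and majorizing measures. *Ann. of Math.*, 2012.
- R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.
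- S. Ikeda, I. Kubo, M. Yamashita. The hitting and cover times of random walks on finite graphs using local degree information. *Theor. Comput. Sci.*, 2009.
- M. Ito, D. Koutra, J. Wiens. Random search neural networks for efficient and expressive graph learning. NeurIPS, 2025.
- J. Kim, O. Zaghen, A. Suleymanzade, Y. Ryou, S. Hong. Revisiting random walks for learning on graphs. ICLR, 2025. arXiv:2407.01214.
- R. Lyons, S. Oveis Gharan. Sharp bounds on random walk eigenvalues via spectral embedding. *IMRN*, 2018.
- P. Matthews. Covering problems for Markov chains. *Ann. Probab.*, 1988.
- S. Micali, Z. A. Zhu. Reconstructing Markov processes from independent and anonymous experiments. *Discrete Appl. Math.*, 2016.
- N. Tung, R. Ueltzen. On efficient graph covers and steered random walks. arXiv:2607.25016, 2026.
- B. Weisfeiler, A. Leman. The reduction of a graph to canonical form and the algebra which appears therein. *NTI, Series 2*, 1968.

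## A Appendix

### A.1 Main Algorithm

Let $G=(V,E(G))$ have $n$ vertices and $m$ edges. The symbols $\lesssim,\gtrsim$ hide absolute constants, and we take $\log n=\lceil\log_2n\rceil$. We assume that $n$ exceeds a large constant, and otherwise use the uniform walk.

Give every vertex *demand* $1$ for the first walk of Theorem 3.1, and demand $\deg(v)$ for the second. Let $\mu\in\{n,2m\}$ be the total demand, and set $k=\lceil n/\sqrt{\mu\log n}\,\rceil$. Then
$$\frac{n^2}{\mu k^2}\le\log n,\qquad k^2\log n\le4n,\qquad n\log^3n\le\mu k. \tag{1}$$
Our target is cover time $O(\mu k\log n)$.

**Colors.** The Weisfeiler–Leman (1968) algorithm refines a coloring of $V\times V$ in polynomial time and orders the colors canonically. Call a set or function of vertices or pairs *regular* if it is determined by the colors. The diagonal and the edge set are regular, and the regular matrices form an algebra closed under transposition.

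It follows that inverses, Schur complements onto regular sets, and spectral projections of symmetric regular matrices are regular. So are the distances and the component relation of a regular subgraph.

The diagonal colors are the *vertex classes*. Every color is a biregular relation between two vertex classes. An *edge class* is an edge color together with its transpose. All ties below are broken by the color order.

We use one further convention.

> **(†)** We sometimes compute an additional invariant function of vertices or pairs in polynomial time. If it is not regular, we add it to the coloring, refine, and restart the whole construction.

There are at most $n^2$ restarts. In the final run, every function marked (†) is regular.

Let $A$ be a smallest vertex class, and put $\kappa=k|A|/n$. There are at most $n/|A|=k/\kappa$ vertex classes.

**Base.** The construction starts from a *base*, with vertex set $Z$ and a distinguished class $B\subseteq Z$. The *trivial base* has $Z=B=A$ and no edges.

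The other kind of base, used only when $\kappa>1$, is a *track*. This is an oriented, nonempty union of edge classes with a positive circulation $\psi$, such that:

- **(T1)** $\psi$ is constant on edge classes and canonical up to reversing all edges;
- **(T2)** every directed cycle is longer than $n/k$;
- **(T3)** a directed walk that avoids some vertex class or edge class of the track visits each vertex class at most twice.

For a track, let $z\le k$ be its number of vertex classes and $B$ a smallest one, so that $z|B|\le n$. Write $\psi(v)$ for the flow through $v$, and extend $\psi$ to classes by summation. Decomposing $\psi$ into cycles and using (T3) gives
$$\psi(K)\le2\psi(Q) \tag{2}$$
for every vertex class $K$ and every vertex or edge class $Q$ of the track. By (T3), a directed walk also meets $B$ at least once in every $2z$ steps. The *free ride* is the Markov chain with transitions $\psi(u,v)/\psi(u)$. Its stationary measure is $\psi$.

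**Forest.** The *depth* of a vertex is its distance from $Z$. Depth is regular and less than $n/|A|$. Each class outside $Z$ chooses an edge class leading to a class of smaller depth. These are the *forest edges*, and they give each vertex outside $Z$ a nonempty set of *parents*. A uniform parent of a uniform vertex in a class is uniform in the parent class.

Choose the residue of depth modulo $k$ that contains the fewest vertices outside $Z$. These at most $n/k$ vertices, together with $Z$, are the *stations*. If $\kappa>1$, there are no stations outside $Z$. A *descent* from $v\notin Z$ moves to uniform parents until it next reaches a station. It takes at most $k$ steps.

Define a random *landing point* $X_v\in B$ as follows. Descend repeatedly until reaching $Z$. If the result is outside $B$, choose a uniform orientation of the track and ride freely until reaching $B$. The matrix of landing probabilities is regular (†). Landing points appearing in the same expression are independent.

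**Links.** Start with the base. Add the forest edge classes in order of depth, together with their new vertices, and then add the remaining edge classes one at a time. At each stage every component meets $B$, and the components divide $B$ into *blocks* of equal size. Hence the partition of $B$ changes $g\le\log n$ times.

At the $i$-th change, define *link $i$* as follows. If a non-forest class was added, the link is that edge class. If a forest class was added, the link is the set of pairs $(v,v)$ with $v$ in the new vertex class. The vertex classes that the link touches are its *end classes*. For $(u,v)$ in link $i$,
$$X_u,X_v\text{ lie in the same new block, and in different old blocks with probability}\ge\tfrac12. \tag{3}$$
In the first case, regularity implies that every link edge joins different old components. In the second, it implies that the parents of $v$ are divided equally among at least two old components.

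The *backbone* $G'$ consists of the base, the link edges, and all forest edges that can be used in descending from end classes to $Z$. By induction over the links, each block lies in one component of $G'$. Thus $G'$ is connected.

**Weights.** Put $W=\mu\kappa$ for the trivial base and $W=\mu$ for a track. Define $s(v)$ as the sum of:

- the demand of $v$;
- $\mu k/n$, if $v$ is a station outside $Z$;
- $W/(i^2|K|)$ for each $i$ such that the class $K$ of $v$ is an end class of link $i$, or a station class reached by descending from one.

For a track we have $s(Z\setminus B)\le5\mu$. In that case, reset $s$ on $B$ to be uniform with $s(B)=80\mu$, and scale $\psi$ so that $\psi(B)=80\mu k/z$. By (2), $p(v):=s(v)/\psi(v)\le1$ on $Z$. On $B$ we have $p=z/k$.

We assign weights $w$ to three kinds of paths, which may repeat vertices.

1. **Single edges** outside the forest and the track. An edge class that is link $i$ receives total weight $W/i^2$, spread uniformly. For the second walk, every edge outside the forest and the track receives an additional weight $1$.
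2. **Descents.** A descent from $v$ has weight $s(v)$ times its probability.
3. **Rides.** Start a free ride at $v\in Z$, and stop it with probability $p(u)$ at each subsequent vertex $u$. The resulting path has weight $s(v)$ times its probability.

The reversal of each path receives the same weight. The walk repeatedly chooses a path starting at its current vertex, with probability proportional to $w$, and follows it to its end. We call these ends *stops*.

Viewing each path as a conductor between its ends gives an electrical network on $V$. Its conductances are regular (†), and its energy is
$$\mathcal E(F)=\sum_\gamma w(\gamma)\,\|F(\gamma_{\rm end})-F(\gamma_{\rm start})\|^2,$$
where a path and its reversal are counted once.

The algorithm first tries the trivial base. If Lemma A.4 produces a track for one of the test maps of Lemma A.6, it uses the first such track instead.

### A.2 Proofs

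#### A.2.1 Proof of Theorem 3.1 (Section 3.1)

We begin with the basic properties of the construction.

**Lemma A.1.** *The walk is second-order, the network is connected, and $M:=\sum_\gamma w(\gamma)|\gamma|\lesssim\mu k$.*

*Proof.* The three kinds of paths use disjoint edge sets. The last directed edge therefore identifies the kind and the direction of the current path. We check that it also determines the law of the remainder of the path.

This is immediate for single edges, descents and rides. A descent $y_0,\dots,y_t$ has weight $s(y_0)\prod_{j<t}1/\mathrm{par}(y_j)$, where $\mathrm{par}$ counts parents. By this product form, the remainder of a reversed descent that has reached $y_j$ has a law depending only on $y_j$. A ride $v_0,\dots,v_t$ has weight
$$p(v_0)p(v_t)\prod_{j<t}\psi(v_j,v_{j+1})\prod_{0<j<t}\frac{1-p(v_j)}{\psi(v_j)} .$$
So reversed rides are exactly the rides of the reversed track. This proves the Markov property, and shows that the table does not depend on the orientation of the track. On unused edges we complete the table by declaring a stop.

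The ends of every link, forest or track edge are connected in the network. These edges form a connected spanning subgraph, so the network is connected.

Demands, station weights and unit edge weights contribute $O(\mu k)$ to $M$. Link $i$ contributes $O(Wn/(i^2|A|))=O(\mu k/i^2)$. Rides are the pieces of a stationary free ride cut at independent marks of probability $p$. Their total traffic on each track edge is thus $\psi$, and (2) gives $\psi(Z)\le2z\psi(B)\lesssim\mu k$. ∎

A *test map* is a map $F$ from $V$ to a Euclidean space, together with a number $\sigma>0$, such that the Gram matrix of $F$ is regular and $\mathcal E(F)\le\mu\sigma^2$. Put $d(u,v)=\|F(u)-F(v)\|$. By regularity, all $d$-balls of radius $r$ in $B$ have the same size $\mathrm{vol}(r)$.

We say that the test map *spreads* if, for every $r$ above an absolute constant,
$$\mathrm{vol}(r\sigma)=|B|\qquad\text{or}\qquad\frac{\mathrm{vol}(r\sigma)}{|B|}\gtrsim\frac{rk}{n}\min\Big\{1,\frac r{\log^2n}\Big\}. \tag{4}$$
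In proving (4), we consider only balls that are not all of $B$.

If steps of length at most $r_0$ connect $B$, such balls satisfy
$$\mathrm{vol}(r)\gtrsim(r/r_0)\,\mathrm{vol}(r_0)\qquad(r\ge r_0). \tag{5}$$
Indeed, a chain of steps from the center to the outside has a point at distance in $[4jr_0,(4j+1)r_0]$ whenever $(4j+2)r_0\le r$. The $r_0$-balls around these points are disjoint and lie in the $r$-ball.

**Lemma A.2.** *Suppose that, for every $i$ and every $(u,v)$ in link $i$,*
$$d(u,v),\quad\mathbb E\,d(u,X_u),\quad\mathbb E\,d(v,X_v)\quad\text{are at most }i\xi. \tag{6}$$
*Let $\tau\ge3g\xi$, and suppose that $\mathbb E\,d(X_u,X_v)\le\tau$ on all track edges. Then every backbone vertex $v$ has an anchor $a(v)\in B$ with $\mathbb E\,d(a(v),X_v)\le\tau$, where we take $a(v)=v$ on $B$. Any anchors of equal or adjacent backbone vertices are within distance $3\tau$. In particular, steps of length at most $3\tau$ connect $B$.*

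*Proof.* We claim that $\mathbb E\,d(X_u,X_v)\le\tau$ on every backbone edge. For link edges this follows from the triangle inequality.

For a forest class below an end class of link $i$, start at a uniform vertex $y$ of that end class. Follow uniform parents until an edge $uv$ of the forest class is crossed. This edge is uniform in its class, and both $(y,X_u)$ and $(y,X_v)$ have the law of $(y,X_y)$. So the class average of $\mathbb E\,d(X_u,X_v)$ is at most $2i\xi$. Regularity gives the same bound on each edge.

For a backbone edge $uv$, some value of $X_u$ is now an anchor of $v$. The remaining assertions follow from the triangle inequality and the connectivity of $G'$. ∎

The next lemma describes what happens when growth is slow. Its circulation is signed: it is an antisymmetric function on edges with zero divergence.

**Lemma A.3.** *Put $c_0=10^{-6}$ and $N=|A|$. Let $H$ be a connected graph on $A$ whose edge set is a union of colors. Suppose that, for some integer $R$ with $R^3\le c_0N$, its balls of radius $R$ have at most $c_0R^2$ vertices. Then one can compute a nonzero circulation $\vartheta$ on $H$, canonical up to sign, with $|\vartheta|<1/2$. Its sum along every closed walk is an integer, and is zero if the walk has length at most $N/R$.*

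*Proof.* Distances and balls $\mathcal B(a,j)$ in this proof refer to $H$.

*Step 1: small boundaries.* We have $R\ge1000$. For some integer $1\le\rho\le R/400$, the spheres of radius $\rho+1$ have at most $\rho$ vertices, since otherwise an $R$-ball would have more than $c_0R^2$ vertices. Let $\partial U$ denote the outer vertex boundary, and define
$$b_j=\min\{|\partial U|:\mathcal B(a,j)\subseteq U\subseteq\mathcal B(a,\rho)\}.$$
This minimum cut value does not depend on $a$ (†). Since $1\le b_0\le\dots\le b_\rho\le\rho$, there is $j$ with $b_j=b_{j+1}$. Let $U_a$ attain $b_{j+1}$ at $a$.

For every connected set $Y$, the union $U_Y=\bigcup_{a\in Y}U_a$ has $|\partial U_Y|\le\rho$. To see this, add a vertex $a$ adjacent to $Y$. The set $U_Y\cap U_a$ lies between $\mathcal B(a,j)$ and $\mathcal B(a,\rho)$. Submodularity of the boundary size gives
$$|\partial(U_Y\cup U_a)|\le|\partial U_Y|+b_{j+1}-b_j=|\partial U_Y| .$$

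*Step 2: large diameter.* Each $U_a$ has at most $N/4$ vertices, so growing $Y$ gives a set with $N/4\le|U_Y|\le N/2$. Let $D$ be the diameter, and choose a uniform geodesic for each ordered pair of vertices. The expected number of geodesics through a vertex is constant (†), hence at most $N(D+1)$. At least $3N^2/16$ of the geodesics meet $\partial U_Y$. Therefore $D\ge N/(6\rho)$.

*Step 3: local coordinates.* Put $J=4\rho$ and $L=100J$. Now let $Y$ be a geodesic of length $D$, with an endpoint $o$. Each vertex of $\partial U_Y$ is within distance $L$ of at most $2L+1$ vertices of $Y$. As $D>(\rho+1)(2L+1)$, some $a\in Y$ is at least $L$ from both endpoints and has $\mathcal B(a,L)\subseteq U_Y$.

Every vertex of this ball is within distance $\rho$ of $Y$. So on this ball the function $x=d_H(o,\cdot)-d_H(o,a)$ takes every integer value in $[-L,L]$ and satisfies
$$|x(u)-x(v)|\le d_H(u,v)\le|x(u)-x(v)|+J .$$
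Call such a function a *chart* at $a$. One can test whether a chart exists by trying every $o$. By (†), every vertex has a chart.

*Step 4: a cycle.* Choose a maximal set of *net points* at mutual distances at least $3J$. In a chart, their coordinates differ by at least $2J$. Among three net points in a chart, the middle one is therefore opposite the strictly longest side. Thus betweenness does not depend on the chart.

In its own chart, each net point has a nearest net point on each side, which we call its *neighbors*. They are within distance $8J$, because the vertices with coordinates $\pm4J$ are at distance less than $3J$ from the net.

Suppose two net points are consecutive in a chart, and are within $21J$ of its center and of each other. A net point between them in either of their own charts would also lie between them in the given chart. So they are neighbors of each other. It follows that the neighbor relation is symmetric, and that net points at distance at most $20J$ are joined by at most ten neighbor steps.

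Let $\bar u$ be a net point nearest to $u$. If $d_H(u,v)\le14J$, then $\bar u$ and $\bar v$ are at most ten steps apart. Since $H$ is connected, the neighbor graph is a single cycle, which we identify with $\mathbb Z_q$. From $D\le4Jq+6J$ we get
$$Jq\ge D/5\ge N/R,\qquad q\ge N/R^2\ge R/c_0 .$$

*Step 5: the circulation.* For $d_H(u,v)\le14J$, let $q\,\omega(u,v)$ be the representative of $\bar v-\bar u$ in $[-10,10]$. By induction, the sum of $\omega$ along a walk of at most $14J$ steps equals its value on the endpoints.

The sum along a closed walk of length $t$ is thus an integer of absolute value at most $10\lceil t/(14J)\rceil/q$. It vanishes for $t\le Jq$. It equals $1$ on a loop that joins consecutive net points by geodesics.

Let $\vartheta$ be the orthogonal projection of the edge function $\omega$ onto the circulations. It has the same sums on closed walks. Replacing each vertex by its net point shows that every closed walk, viewed as a flow, is a multiple of the loop plus closed walks of length at most $100J$. So $\pm\vartheta$ are the only circulations whose sums vanish on these short closed walks and whose set of sums on all closed walks is $\mathbb Z$. In particular, $\pm\vartheta$ does not depend on the net.

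Finally, $\beta=\max_v|\vartheta(u,v)|$ does not depend on $u$ (†). Degrees in $H$ are at most $R^2$, so
$$N\beta^2/2\le\|\vartheta\|^2\le\|\omega\|^2\le(NR^2/2)(10/q)^2 .$$
Hence $\beta<1/2$. ∎

**Lemma A.4.** *For the trivial base, each test map spreads, or else $\kappa>1$ and we can construct a track.*

*Proof.* We may assume $|A|>1$, so that $g\ge1$. From an end class of link $i$, at most $2+1/\kappa$ descents reach $A$. If the first starts uniformly, each starts uniformly in a different class $K$ with $s(K)\ge W/i^2$. Their mean squared $d$-lengths therefore sum to at most $i^2\sigma^2/\kappa$. The same bound holds for the squared length of a link edge. By Cauchy–Schwarz and regularity, (6) holds with
$$\xi=2\sigma\sqrt{1+\kappa}/\kappa .$$
Apply Lemma A.2 with $\tau=3g\xi$. Writing $r\sigma=t\xi$, we see that (4) follows from
$$\mathrm{vol}(t\xi)\gtrsim t\quad(\kappa\le1),\qquad\mathrm{vol}(t\xi)\gtrsim\min\{t^2/\log^2n,\ t\sqrt\kappa\}\quad(\kappa>1). \tag{7}$$

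*Many links.* By (3) and (6), some pair at distance at most $6i\xi$ lies in different blocks before link $i$ and in the same block after it. By regularity, every vertex of $A$ belongs to such a pair. By induction, the ball of radius $3i(i+1)\xi$ around a vertex contains at least $2^i$ vertices of its block after link $i$. Combining this with (5) gives
$$\mathrm{vol}(t\xi)\gtrsim\min\{\max(t,t^2),\ t\,2^g/g^2\}.$$
This proves (7) if $\kappa\le1$ or $2^g/g^2\ge\sqrt\kappa$.

*Fast growth.* Otherwise $\kappa>1$ and $g\lesssim\kappa^{1/6}$. Let $H$ join distinct vertices of $A$ at $d$-distance at most $3\tau$. It is connected by Lemma A.2. Put $R_1=c_0\kappa^{2/3}$.

Suppose that, for every integer $R\le R_1$, the $H$-balls of radius $R$ have more than $c_0R^2$ vertices. By (5) applied to $H$, proper $H$-balls of any radius $R$ have $\gtrsim\min\{R^2,RR_1\}$ vertices. Taking $R=t/(9g)$ proves (7).

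*Slow growth.* In the remaining case Lemma A.3 applies to some $R\le R_1$, since $\kappa^2\le4|A|$ by (1). Its circulation $\vartheta$ sums to zero on closed walks of length at most $|A|/R$, and $|A|/R\ge n/k$.

On backbone edges define $\omega'(u,v)=\vartheta(a(u),a(v))$, with value zero when the anchors coincide. Since $\vartheta$ sums to zero on closed walks of length at most four, changing the anchors changes $\omega'$ by the gradient of a function that vanishes on $A$. So the projection $\vartheta'$ of $\omega'$ onto the circulations of $G'$ is canonical up to sign.

We claim that $\vartheta'\ne0$. Otherwise $\omega'$ is the gradient of a function $x$, whose restriction to $A$ is canonical up to sign and translation. By (†), $\max_{b\in A}|x(a)-x(b)|$ is constant on $A$. Every $a\in A$ is then a maximizer or a minimizer, so $x$ takes at most two values on $A$.

On the other hand, $x(b)-x(a)\equiv\vartheta(a,b)\pmod1$ on the edges of $H$. The nonzero circulation $\vartheta$ has two consecutive edges with values in $(0,1/2)$. These give three distinct values of $x$, a contradiction.

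Orient the support of $\vartheta'$, which is regular (†), so that $\vartheta'>0$. It contains a directed cycle. Every directed cycle has positive $\omega'$-sum, so it is longer than $n/k$. Delete edge classes for as long as some directed cycle survives. On the remaining digraph, let $\psi$ be the nonnegative circulation of total value one and least Euclidean norm. It is constant on edge classes (†), and it is positive everywhere by minimality. This gives (T1) and (T2).

Deleting any further edge class leaves an acyclic digraph. For each vertex, consider the lengths of the longest directed paths into and out of it. The unordered pair of these lengths is constant on vertex classes (†). The first length increases strictly along a directed walk, so the walk visits each class at most twice. A walk that avoids a vertex class also avoids an incident edge class. This proves (T3). ∎

**Lemma A.5.** *For a track, every test map spreads.*

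*Proof.* Fix an orientation. Let $h(v)$ be the expected value of $F$ at the end of a ride started at $v$, and put $\hat h=pF+(1-p)h$. Then $h(u)$ is the mean of $\hat h$ after one free step from $u$. Decomposing the variance of the final value of $F$ into martingale increments gives
$$\sum_{v\in Z}s(v)\|h(v)-F(v)\|^2+\sum_{u\to v}\psi(u,v)\|\hat h(v)-h(u)\|^2\le\mu\sigma^2. \tag{8}$$

Start a free ride uniformly in a class $K\subseteq Z$, and run it until the time $T$ of its $t$-th visit to $B$ after time zero. On a stationary trajectory, (T3) shows that each step belongs to at most $2t$ such runs, and that each visit to $B$ ends at most two. By (2), the expected number of traversals of $u\to v$ is at most
$$\frac{4t\,\psi(u,v)}{\psi(B)}\le\frac{tz}{k}\cdot\frac{\psi(u,v)}{\mu},$$
and the law of $v_T$ is at most four times the uniform law on $B$. Write
$$h(v_{j+1})-h(v_j)=\big[\hat h(v_{j+1})-h(v_j)\big]+p(v_{j+1})\,(h-F)(v_{j+1}).$$
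The bracketed terms are martingale increments. By (8), their sum up to $T$ has mean square at most $\sigma^2tz/k$. By (8), Cauchy–Schwarz and $s(Z)\le85\mu$, the other terms have expected total norm $O(\sigma tz/k)$. Using (8) at the two ends as well, we obtain
$$\mathbb E\,d(v_0,v_T)\lesssim\sigma\Big(\sqrt{\mu/s(K)}+1+tz/k\Big). \tag{9}$$
The same bound holds for the opposite orientation.

The edges of link $i$ and the descents from its end classes have mean $d$-length at most $i\sigma$. The classes $K\subseteq Z$ that they reach have $s(K)\ge\mu/i^2$. So (9) with $t=1$ gives (6) with $\xi\lesssim\sigma$.

Next let $u\to v$ be uniform in a track edge class. Write $X^+$ and $X^-$ for the landing points in the two orientations. Then $X_u^-$ and $X_v^+$ are the ends of the excursion from $B$ that contains this edge. An excursion contains at most four edges of the class. By (2), the law of this pair is at most eight times that of two consecutive visits to $B$. Hence $\mathbb E\,d(X_u^-,X_v^+)\lesssim\sigma$ by (9).

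The same argument gives $\mathbb E\,d(X_y^-,X_y^+)\lesssim\sigma$ for $y$ uniform in any track class. On each class, the laws of $u$ and $v$ are at most twice the uniform law. The triangle inequality now bounds all four choices of signs. By regularity, $\mathbb E\,d(X_u,X_v)\lesssim\sigma$ on every track edge. Lemma A.2 shows that steps of length $O(\sigma\log n)$ connect $B$.

Finally, let $1\le r\le(\log n)/8$ and $t=\lfloor rk/z\rfloor$. The first $t$ returns of a free ride to $B$ take at most $2rk\le n/k$ steps. By (T2), these returns and the starting vertex are distinct. By (9), each has mean distance $O(r\sigma)$ from the uniform starting vertex. Markov's inequality gives an absolute constant $C'$ with
$$\mathrm{vol}(C'r\sigma)\ge\frac{t+1}2\ge\frac{|B|\,rk}{2n}.$$
Inequality (5), with $r_0$ of order $\sigma\log n$, extends this to larger radii and proves (4). ∎

Let $\eta$ be the Gaussian free field of the network, pinned at a vertex of $B$. Its density is proportional to $e^{-\mathcal E(\eta)/2}$.

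**Lemma A.6.** *There is an explicit list of at most $2n$ test maps such that, if they all spread, then $\mathbb E\max_v|\eta_v|\lesssim\sqrt{\log n}$.*

*Proof.* *Eigenvalues.* Put $b=|B|$, and let $\mathcal L$ be the Schur complement of the network Laplacian onto $B$. Let $\lambda_1\le\dots\le\lambda_{b-1}$ be its positive eigenvalues. Extend the corresponding orthonormal eigenvectors $\varphi_j$ harmonically to $V$.

Given $j$, let $j'$ be the last index with $\lambda_{j'}=\lambda_j$. Then $F=\sqrt{b/j'}\,(\varphi_1,\dots,\varphi_{j'})$ is a test map with $\sigma^2=b\lambda_j/\mu$. By regularity, it takes $B$ to unit vectors. These vectors sum to zero, and $\sum_{a'\in B}\langle F(a),F(a')\rangle^2=b/j'$. So a ball of radius one is not all of $B$, and it has at most $4b/j$ vertices. Applying (4) with $r=1/\sigma$, and then (1), gives
$$\frac1{b\lambda_j}=\frac{r^2}\mu\lesssim\frac1\mu\Big(1+\frac{n^2}{k^2j^2}+\frac{n\log^2n}{kj}\Big)\lesssim\frac1\mu+\frac{\log n}{j^2}+\frac1{j\log n}. \tag{10}$$

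*The field on $B$.* Up to an additive constant, $\eta$ on $B$ equals $\sum_j\zeta_j\varphi_j/\sqrt{\lambda_j}$, where the $\zeta_j$ are independent standard Gaussians. Let $1\le\varepsilon\le\sqrt{\log n}$ and $J=\lceil\log n/\varepsilon^2\rceil$. Call the terms with $\lambda_j\ge\lambda_J$ *high*; there are none if $J\ge b$. The variance of their sum is constant on $B$ by regularity, and (10) bounds it by $O(1+\log n/J)=O(\varepsilon^2)$.

The remaining functions $\varphi_j/\sqrt{\lambda_j}$ form a test map with $\sigma^2=J/\mu$. Here $r=\varepsilon/\sigma\ge\log^2n$, so (4) shows that its $\varepsilon$-balls contain a fraction $\gtrsim\varepsilon^2/\log n$ of $B$.

In the metric $\|\eta_u-\eta_v\|_2$, the set $B$ is therefore covered by $O(\log n/\varepsilon^2)$ balls of radius $O(\varepsilon)$. The case $J=1$ bounds its diameter by $O(\sqrt{\log n})$. Dudley's (1967) inequality bounds the expected maximum by a constant times the integral of the square root of the log covering number. Using the covering number $n$ at small radii, we get
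$$\mathbb E\max_B|\eta|\lesssim\sqrt{\log n}+\int_1^{\sqrt{\log n}}\sqrt{1+\ln(\log n/\varepsilon^2)}\,d\varepsilon\lesssim\sqrt{\log n}.$$

*The field on $Z$.* Let $Y$ be the end of a ride or descent from $v$. Every function $f$ satisfies $|f(v)-\mathbb E_Yf(Y)|^2\le\mathcal E(f)/s(v)$. Hence $\eta_v-\mathbb E_Y\eta_Y$ has variance at most $1/s(v)\le1$. The maximum $\Delta$ of the absolute values of these variables has mean $O(\sqrt{\log n})$.

On a track, (T3) and (2) show that a ride stops before its next visit to $B$ with probability at most $4s(Z\setminus B)/\psi(B)\le z/(4k)$. At each visit to $B$ it stops with probability $z/k$. It therefore ends in $B$ with probability at least $3/4$. It follows that
$$\max_Z|\eta|\le\max_B|\eta|+\tfrac43\Delta .$$

*The other vertices.* Number the station depths outside $Z$ consecutively. For $j\ge0$, let $S_j$ consist of the stations in a residue class of these numbers modulo $2^j$ that has the fewest vertices. Then $|S_j|\le x_j:=n/(k2^j)$.

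From $v\in S_j$, at most $2^{j+1}$ descents reach a point $Y\in S_{j+1}\cup Z$. Each starts in a different class, at a vertex with $s\ge\mu k/n$. By Cauchy–Schwarz and (1),
$$\mathrm{Var}(\eta_v-\mathbb E_Y\eta_Y)\le2^{j+1}\frac n{\mu k}\le\frac{2\log n}{x_j}.$$
The set $S_j$ is empty once $x_j<1$. Summing the Gaussian maximal inequality over $j$ shows that the stations add at most
$$O\Big(\sum_{j:\,x_j\ge1}\sqrt{\log n\cdot\ln(2x_j)/x_j}\Big)=O(\sqrt{\log n})$$
to the expected maximum. Every other vertex is one descent from the stations, which adds at most $\Delta$. ∎

*Proof of Theorem 3.1.* By Lemmas A.4–A.6, the network chosen by the algorithm satisfies $\mathbb E\max|\eta|\lesssim\sqrt{\log n}$. Pinning $\eta$ at any other vertex $o$ changes this bound by at most a factor of two.

*Covering.* Run the stops in continuous time from $o$, launching each path at rate $w(\gamma)$ from its starting vertex. Let $L_v$ be the time spent at $v$ when the time spent at $o$ reaches $t$. The generalized second Ray–Knight theorem (see Ding et al., 2012, Theorem 1.14) states that, with $\eta$ independent of $L$,
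$$\big(L_v+\tfrac12\eta_v^2\big)_{v\in V}\ \overset d=\ \big(\tfrac12(\eta_v+\sqrt{2t})^2\big)_{v\in V}.$$
Take $t$ to be a large constant times $\log n$. Markov's inequality for $\max|\eta|$, applied on both sides, gives $\min_vL_v\ge t/2$ with probability at least $0.9$.

The identity also gives $\mathbb EL_v=t$. The paths launched by this time thus have expected total length $O(tM)=O(\mu k\log n)$. So with probability at least $0.8$, the walk reaches these local times, and in particular visits every vertex, within $O(\mu k\log n)$ steps.

For the second walk, the paths through any given edge $e$ have total weight at least $1/2$:

- A single edge has weight at least $1$.
- A forest edge from $v$ to a parent lies on descents of total weight at least $s(v)/\deg(v)\ge1$.
- A track edge has traffic $\psi(e)\ge\psi(B)/(2m)\ge1$. By (T2) and (1), a ride that has just used $e$ uses it again with probability at most $(1-z/k)^{\lfloor n/(2kz)\rfloor}\le1/2$.

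Give each path an independent Poisson clock that runs in the local time of its starting vertex. The probability that no path through $e$ rings by local time $t/2$ is at most $\exp(-t/4)$. By a union bound, the second walk traverses all edges within $O(\mu k\log n)$ steps with probability at least $1/2$.

From any directed edge, the next stop occurs after $O(k)$ expected steps. So each successive block of $O(\mu k\log n)$ steps covers the graph with conditional probability at least $1/4$. Taking $O(\log(2/\delta))$ blocks proves both bounds, because $\mu k\log n\le n\sqrt{\mu\log n}+\mu\log n$.

*Invariance and running time.* Classes are chosen using only the color order. We have shown that the table does not depend on the net, the anchors or the orientation. It is therefore invariant. Apart from the eigenvectors, the construction uses color refinement, graph searches, minimum cuts, rational linear algebra and a convex quadratic program. All of these take polynomial time.

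The eigenvectors enter the algorithm only through the pseudometrics $d$ passed to Lemma A.4. Once (6) is established, that lemma uses only regularity and the triangle inequality. We may therefore replace $d$ by a rational regular function $\tilde d$ with $d+\xi/2\le\tilde d\le d+\xi$ off the diagonal and $\tilde d=0$ on it. This is a metric, its balls lie inside those of $d$, and it satisfies (6) with $\xi$ replaced by a rational number in $[2\xi,4\xi]$.

The Gram matrices in Lemma A.6 are harmonic extensions of polynomials in $\mathcal L$. The coefficients of these polynomials can be approximated to polynomially many bits from the characteristic polynomial of $\mathcal L$ alone. This computes $\tilde d$ invariantly and in polynomial time. ∎

#### A.2.2 Proof of Theorem 3.3 (Section 3.2)

Invariance follows from Section 2. For universality we use the decoding argument of Kim et al. (2025). Each record $\mathbf z$ describes a connected graph $G_{\mathbf z}$ on its vertex names. There are finitely many records of length $l$, so we can choose $\theta$ with $|f_\theta(\mathbf z)-\phi(G_{\mathbf z})|<\epsilon$ for all of them.

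With named neighbors, $G_{\mathbf z}\simeq G$ once all vertices have been visited. With anonymization alone, this holds once all edges have been traversed. By Theorem 3.1, the relevant event has probability greater than $1-\delta$. ∎

#### A.2.3 Proof of Theorem 3.4 (Section 3.3)

Let $G$ be a cycle of length $N=\lfloor n/2\rfloor$ with a leaf attached to each vertex. Suppose an invariant second-order walk covers $G$ within $l$ steps with probability at least $3/4$.

By invariance, after every cycle step the walk enters the leaf with the same probability $p$, and backtracks with the same probability $\beta$. When it resumes along the cycle after visiting a leaf, the two directions are equally likely. Since covering is possible, $p>0$ and the walk resumes almost surely. We count only cycle steps.

*Case 1: $p\ge\sqrt{\log N/N}$.* The directions $\chi_t\in\{\pm1\}$ of the cycle steps form a Markov chain that changes sign with probability $f=\beta+p/2$. Put $S_t=\sum_{j\le t}\chi_j$. Then
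$$M_t=S_t+\frac{1-2f}{2f}\,\chi_t$$
is a martingale whose increments have variance $(1-f)/f\le2/p$. Also $|M_t-S_t|\le1/p$.

Covering requires $\max_{t\le l}|S_t-S_1|\ge N/2-2$. For large $N$, this implies $\max_{t\le l}|M_t-M_1|\ge N/3$. Kolmogorov's maximal inequality gives $3/4\le18l/(pN^2)$. Hence $l\gtrsim pN^2\ge N^{3/2}\sqrt{\log N}$.

*Case 2: $p<\sqrt{\log N/N}$.* Observe the walk at leaf visits, ignoring repeat visits with no cycle step in between. This gives an irreducible symmetric random walk on $\mathbb Z_N$, and each of its moves takes $1/p$ cycle steps in expectation.

Its mean return time is $N$, so its commute times between distinct states are at least $N$. By symmetry, its hitting times are at least $N/2$. Matthews' (1988) inequality bounds the cover time from below by the smallest hitting time times $\ln(N-1)$. By Wald's identity, visiting all leaves from a leaf takes $\gtrsim N\log N/p$ cycle steps in expectation.

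On the other hand, apply the Markov property at the first leaf visit. By symmetry, from any leaf the walk visits all leaves within $l$ cycle steps with probability at least $3/4$. After a failed attempt, it reaches a leaf again within $1/p$ expected cycle steps. The same expectation is thus at most $\frac43(l+1/p)$. Hence $l\gtrsim N\log N/p\ge N^{3/2}\sqrt{\log N}$. This proves part 1.

For part 2, let $\phi\in\{0,1\}$ be the parity of the attributes, and take $\epsilon=1/2$. Draw the attributes independently and uniformly. If some vertex is unvisited, the parity is independent of the record. The average success probability is therefore at most $\frac12+\frac12\,\mathrm{Prob}[\text{all vertices are visited}]$. For it to exceed $7/8$, the walk must cover $G$ with probability greater than $3/4$, and part 1 applies. ∎

### A.3 Limitations and Future Work

Unlike MDLR, our transition table depends on the whole graph. Its computation is polynomial, but we have not optimized the exponent or the constants, and we report no experiments.

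The lower bound applies to covering and to universality with attributes. We do not prove it for universality on unattributed graphs, where a global table could reveal information about unvisited vertices. We also leave open the optimal edge cover time at intermediate densities and the optimal exponents for invariant walks of order three and higher.
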